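# On Optimal Regret with an Additive Horizon Cost in Kernelized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes whose mean reward and mean transition functions lie in reproducing kernel Hilbert spaces. We give an optimistic algorithm, based on a Nyström approximation, with regret $\tilde O(\sqrt{\gamma_TT}+H\gamma_T)$ for all Hölder continuous kernels on bounded domains. Here $T$ is the number of steps, $H$ the episode length and $\gamma_T$ the maximum information gain. In general, neither term can be improved by more than logarithmic factors. For Lipschitz optimal values, the leading term keeps this order even when the distribution of the additive transition noise is unknown.

## I. INTRODUCTION

An online reinforcement learning (RL) agent controls an unknown Markov decision process (MDP) while learning it. Its performance is measured by regret, the reward it loses relative to an optimal policy. With continuous states and actions, low regret is possible only if experience at one point is informative about other points. Reproducing kernel Hilbert spaces (RKHSs) express this structure without a parametric model.

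Chowdhury and Gopalan [1] consider MDPs whose mean reward and mean transition have bounded RKHS norms. Their main theorem shows that Kernel-UCRL with a Nyström approximation has regret
$$\tilde O\big(\gamma_T\sqrt T+\sqrt{H\gamma_TT}+H\sqrt T\big).$$
This leaves two gaps to the kernel bandit rate $\sqrt{\gamma_TT}$. The bound is linear in $\gamma_T$, which makes it vacuous for rough Matérn kernels. Also, the horizon multiplies $\sqrt T$, although the same model governs every period.

This paper closes both gaps. In the same model, and with a dictionary of size $\tilde O(\gamma_T)$, we obtain regret
$$\tilde O\big(\sigma_R\sqrt{\gamma_RT}+L\sigma_P\sqrt{\gamma_PT}+B_RH(\gamma_R+\gamma_P)\big).$$
Here $\sigma_R,\sigma_P$ are noise levels, $\gamma_R,\gamma_P$ are the information gains of the two kernels, $B_R$ bounds the reward norm, and $L$ is the Lipschitz constant of the future values (Theorem 1). Each term is attained, up to logarithms, on some family of MDPs. The assumption on future values in [1] essentially requires the noise distribution to be known. Theorem 2 removes this requirement and keeps $H$ out of the leading term.

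Two kinds of dependence must be controlled. Across episodes, the visited points depend on earlier estimates. We handle this with a chain of holdout samples whose last member never affects a policy. Within an episode, one response is part of the next input. Fitting each period separately would avoid this, but would lose a factor $\sqrt H$. We instead pool the periods in an iterative regression and bound its entire error path in a norm known to the learner.

## II. RELATED WORK

The model comes from [2], and its Lipschitz condition from [3]. Later worst-case bounds for RKHS dynamics [4], [5] are at least linear in the information gain, and their leading terms grow with $H$. Flynn et al. [6] bound the Bayes regret under a Gaussian process prior, which gives no worst-case guarantee over an RKHS ball. Horizon-free bounds for linear mixture MDPs [7] also down-weight uncertain samples, but are linear in the dimension.

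A different model places transition *densities* in an RKHS [8], [9]. For Sobolev kernels, Hu and Simchi-Levi [10] determine its minimax exponent, with polynomial dependence on $H$. For kernel bandits, the rate $\sqrt{\gamma_TT}$ is attainable [11] and necessary [12], up to logarithms. Under general adaptive sampling, ridge regression intervals must be inflated by $\sqrt{\gamma_T}$ [13], [14], which is why we change the estimator.

Several of our tools come from other work. Description-length arguments and mistake-driven corrections come from adaptive data analysis and privacy [15], [16]. The closest precedent for our chain is due to Gribelyuk et al. [17], who compare and correct neighbouring sample blocks in a hierarchy. Our dictionary uses online leverage sampling [18], and Lemma 5 is a variant of the matrix inequality with evolving normalization of Goranci et al. [19]. We also use Nyström preconditioning [20] and the dyadic tree of [21]. Section VII combines variance-reduced value iteration [22] with the use of residuals as noise samples, as in linear control [23].

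## III. PROBLEM STATEMENT

The unknown MDP $M_\star$ has states $\mathcal S\subset\mathbb R^m$, actions $\mathcal A\subset\mathbb R^n$ and episode length $H$. Let $\mathcal Z=\mathcal S\times\mathcal A$. At $z=(s,a)$, the reward and next state are drawn from a law depending only on $z$:
$$r=\overline R_\star(z)+\epsilon_R,\qquad s'=\overline P_\star(z)+\epsilon_P,$$
where the noise has mean zero.

For an MDP $M$, let $P_M(z)$ be the transition law and $\overline R_M,\overline P_M$ the mean functions. Let $V^M_{\pi,h}(s)$ be the expected reward of policy $\pi$ over periods $h,\dots,H$, starting from $s$. Let $\pi_M$ be optimal at every state and period, and write $V_h^\star=V^{M_\star}_{\pi_{M_\star},h}$.

The learner runs $\tau$ episodes and knows $T=\tau H$. In episode $l$ it follows a policy $\pi_l$ and visits $z_{l,h}=(s_{l,h},a_{l,h})$. As in [1], the initial states are fixed in advance, and the regret is
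$$\mathcal R(T)=\sum_{l=1}^\tau\big[V_1^\star(s_{l,1})-V^{M_\star}_{\pi_l,1}(s_{l,1})\big].$$
Also as in [1], we take planning problems to be solvable. Solutions are chosen by fixed measurable rules.

## IV. ASSUMPTIONS

All three assumptions below follow from those of [1].

### A. Smoothness of the Value Function

Let $U_h^M(\varphi)=\mathbb E_{s'\sim\varphi}V^M_{\pi_M,h+1}(s')$. The learner knows a constant $L$ and a class $\mathfrak M\ni M_\star$ such that, for all $M\in\mathfrak M$, $h$ and $z$,
$$|U_h^M(P_M(z))-U_h^M(P_\star(z))|\le L\|\overline P_M(z)-\overline P_\star(z)\|_2.\tag{1}$$
In [1], $\mathfrak M$ consists of the MDPs whose future values have Lipschitz constant at most $L$.

### B. Smoothness of the Mean Reward and Transition

The kernels $k_R$ on $\mathcal Z$ and $k_P$ on $\mathcal Z\times\{1,\dots,m\}$ are at most one on the diagonal. We have $\|\overline R_\star\|_{k_R}\le B_R$ and $\|\overline P_\star\|_{k_P}\le B_P$ for known $B_R,B_P>0$.

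### C. Sub-Gaussian Noise

Given $z$, the noise $\epsilon_R$ is $\sigma_R$-sub-Gaussian, and $\epsilon_P$ has independent $\sigma_P$-sub-Gaussian coordinates. Both constants are known.

## V. ALGORITHM

### A. Parameters and Features

Choose regularizers $\lambda_R,\lambda_P\ge1/T$. Let $\gamma_R$ be the supremum of $\frac12\ln\det(I+K/\lambda_R)$ over Gram matrices $K$ of $k_R$ on $T$ points, with repetitions allowed. Define $\gamma_P$ likewise from $k_P$, $\lambda_P$ and $mT$ points. Replace either by one if it is smaller than one, and put $\Gamma=\gamma_R+\gamma_P$.

Fix a set $\mathcal Z_0\subset\mathcal Z$ of $N$ points and a measurable rounding map $z\mapsto[z]\in\mathcal Z_0$ such that
$$\|k_R(z,\cdot)-k_R([z],\cdot)\|_{k_R}^2+\sum_{i=1}^m\|k_P((z,i),\cdot)-k_P(([z],i),\cdot)\|_{k_P}^2\le T^{-2}.$$
Let $\chi=1+\ln N$. For Hölder continuous kernels on a bounded domain, a grid gives $\chi=O((m+n)\ln T)$. Remark 1 treats kernels with no such cover. Set
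$$\kappa=\lceil1000\ln(4mT/\delta)\rceil,\quad \rho=\kappa^{-8},\quad F=1+\kappa^2,\quad\beta=25\kappa^5,$$
$$b_R=\sqrt{\lambda_R}B_R+\sigma_R\sqrt\chi,\qquad b_P=\sqrt{\lambda_P}B_P+\sigma_P\sqrt\chi.$$

We work in $\mathcal H=\mathcal H_{k_R}\oplus\mathcal H_{k_P}$ with features
$$\phi(z,0)=\big(k_R(z,\cdot)/\sqrt{\lambda_R},\,0\big),\qquad \phi(z,i)=\big(0,\,k_P((z,i),\cdot)/\sqrt{\lambda_P}\big).$$
Let $\Phi(z)$ have columns $\phi(z,0),\dots,\phi(z,m)$, and let $\theta=(\sqrt{\lambda_R}\,\overline R_\star/b_R,\sqrt{\lambda_P}\,\overline P_\star/b_P)$. The scaled observations are
$$y_{l,h}=(r_{l,h}/b_R,\ s_{l,h+1}/b_P)=\Phi(z_{l,h})^*\theta+\epsilon_{l,h}.$$
We have $\|\theta\|^2\le2$ and $\|\phi\|^2\le T$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{\langle c,\epsilon_{l,h}\rangle}\mid z_{l,h}\big]\le e^{\|c\|^2/\chi}\qquad(c\in\mathbb R^{m+1}).\tag{2}$$

### B. Kernel Approximation

We maintain a dictionary of features and an operator $W_l$, starting from the empty dictionary and $W_0=I$. Write $\|v\|_A^2=\langle v,Av\rangle$ and
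$$u_l(x)=\|\phi(x)\|_{W_l^{-1}},\quad u_{R,l}(z)=u_l(z,0),\quad u_{P,l}(z)^2=\sum_{i=1}^mu_l(z,i)^2.$$
For $h=1,\dots,H$ in turn, let $\omega_{l,h}$ be the largest number in $[0,1]$ such that
$$\sum_{k\le h}\omega_{l,k}\sum_{i=0}^mu_{l-1}(z_{l,k},i)^2\le\rho.$$
Put $X_l=\sum_h\omega_{l,h}\Phi(z_{l,h})\Phi(z_{l,h})^*$ and $p_l=\operatorname{tr}(W_{l-1}^{-1}X_l)/\rho\le1$. An episode is *cut* if some weight is below one. In that case $p_l=1$.

After episode $l$, draw an independent label $g_l$ uniformly from the $F$ elements of $\{0\}\cup\{1,\dots,\kappa\}^2$. If $g_l=0$, select at most one point $x=(z_{l,h},i)$, each with probability $\omega_{l,h}u_{l-1}(x)^2/\rho$. Insert $\phi(x)$ into the dictionary and set
$$W_l=W_{l-1}+\rho\,\phi(x)\phi(x)^*/u_{l-1}(x)^2.$$
If there is no insertion, set $W_l=W_{l-1}$.

Let $\Pi_l$ be the projection onto the span of the dictionary, and let $Q_l=\Pi_lW_l^{-1}$. Since $W_l$ is the identity on the orthogonal complement of this span,
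$$Q_lW_lQ_l=Q_l=W_l^{-1}-(I-\Pi_l).$$

### C. The Holdout-UCRL Algorithm

*Group estimates.* The episodes with labels $(j,\cdot)$ form group $j$. For a label $g\ne0$, define
$$G_l^g=\sum_{k\le l:\,g_k=g}X_k,\qquad E_l^g=W_l-I-G_l^g,\qquad S_l^g=\sum_{k\le l:\,g_k=g}\sum_h\omega_{k,h}\Phi(z_{k,h})y_{k,h}.$$
Group $j$ runs a preconditioned ridge iteration, using a different label at each step:
$$\vartheta_l^{j,0}=0,\qquad\vartheta_l^{j,t}=Q_l\big(S_l^{j,t}+E_l^{j,t}\vartheta_l^{j,t-1}\big)\quad(1\le t\le\kappa).\tag{3}$$
Its estimate is $\vartheta_l^j=\vartheta_l^{j,\kappa}$. Put $\vartheta_l^0=0$.

*Trackers.* We take $\tau$ to be a power of two, appending empty episodes if necessary. Let $\mathcal J$ be the family of dyadic intervals $J=(J^-,J^+]\subset(0,\tau]$ with integer endpoints. They have at most $\kappa/4$ different lengths. Each interval $(0,l]$ or $(l,\tau]$ is a disjoint union of dyadic intervals of distinct lengths. Write $\mathcal J(l)$ for this decomposition of $(0,l]$.

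Let $\mathcal X_0$ consist of the $x\in\mathcal Z_0\times\{0,\dots,m\}$ with $\phi(x)\ne0$. Define $\psi_l(x)\in\mathcal H^{\mathcal J}$ by
$$\psi_l(x)_J=\mathbf 1\{J\in\mathcal J(l)\}\,\frac{W_{J^+}^{1/2}Q_l\phi(x)}{\sqrt\kappa\,u_l(x)}.$$
Then $\|\psi_l(x)\|\le1$.

Tracker $j\in\{1,\dots,\kappa\}$ holds a vector $v^j\in\mathcal H^{\mathcal J}$, which starts at zero and is never reset. When called after episode $l$, it looks for $x\in\mathcal X_0$ and a sign $\varsigma$ with
$$\varsigma\Big(\frac{\langle\phi(x),\vartheta_l^j-\vartheta_l^{j-1}\rangle}{u_l(x)}-\langle v^j,\psi_l(x)\rangle\Big)>24\kappa^4.\tag{4}$$
For the first such pair in a fixed order, it adds $24\kappa^4\varsigma\psi_l(x)$ to $v^j$. We call $(l,x,\varsigma)$ a *correction*. The tracker repeats this until no pair satisfies (4).

The loop terminates. Indeed, $\vartheta_l^j-\vartheta_l^{j-1}$ lies in the range of $Q_l$, so the fraction in (4) equals $\langle v^\circ,\psi_l(x)\rangle$ for some $v^\circ$ independent of $x$. Each correction reduces $\|v^j-v^\circ\|^2$ by at least $(24\kappa^4)^2$.

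*Confidence sets.* The estimate passed to the planner is
$$\hat\theta_l=\kappa^{-1/2}Q_l\sum_{J\in\mathcal J(l)}W_{J^+}^{1/2}\sum_jv_J^j.\tag{5}$$
It lies in the span of the dictionary and satisfies $\langle\phi(x),\hat\theta_l\rangle=u_l(x)\sum_j\langle v^j,\psi_l(x)\rangle$. Define
$$\hat R_l(z)=b_R\langle\phi([z],0),\hat\theta_l\rangle,\qquad\hat P_l(z)_i=b_P\langle\phi([z],i),\hat\theta_l\rangle,$$
$$w_{R,l}(z)=b_R\big(\beta u_{R,l}([z])+T^{-1/2}\big),\qquad w_{P,l}(z)=b_P\big(\beta u_{P,l}([z])+T^{-1/2}\big).$$
An MDP $M$ is *plausible after episode $l$* if, on all of $\mathcal Z$,
$$|\overline R_M|\le B_R,\qquad|\overline R_M-\hat R_l|\le w_{R,l},\qquad\|\overline P_M-\hat P_l\|_2\le w_{P,l}.$$

> **Algorithm 1 (Holdout-UCRL).** Set $\hat\theta_0=0$. For $l=1,\dots,\tau$:
>
> 1. Among the members of $\mathfrak M$ that are plausible after episode $l-1$, choose $M_l$ with the largest optimal value at $s_{l,1}$. Run $\pi_l=\pi_{M_l}$. If there is no such member, run a fixed policy.
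> 2. Compute the weights, draw $g_l$ and update $W_l$.
> 3. If there was an insertion, compute (3), call all trackers and compute (5). Otherwise set $\hat\theta_l=\hat\theta_{l-1}$.

## VI. ANALYSIS OF HOLDOUT-UCRL UNDER NYSTRÖM APPROXIMATION

### A. Regret Bound of Holdout-UCRL

"With high probability" will mean outside an event of probability at most $\delta/10$. For adapted variables $Y_l\in[0,1]$ with conditional means $\bar Y_l$, each of
$$\sum Y_l\le2\sum\bar Y_l+\kappa,\qquad\sum\bar Y_l\le2\sum Y_l+2\kappa\tag{6}$$
fails with probability at most $e^{-\kappa}$. This follows from the conditional bounds $\mathbb Ee^{Y_l}\le e^{2\bar Y_l}$ and $\mathbb Ee^{-Y_l}\le e^{-\bar Y_l/2}$.

For a sequence $A$, write $\Delta_JA=A_{J^+}-A_{J^-}$. Let $\Sigma_l=F^{-1}\sum_{k\le l}X_k$.

**Lemma 1.** *With high probability, the following hold for all $l\le\tau$ and all $g\ne0$.*

*(a) $\frac12W_l\preceq I+\Sigma_l\preceq2W_l$.*

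*(b) With $A=E^g$ and $\alpha=\kappa^{-2}$,*
$$A_lW_l^{-1}A_l\preceq\alpha^2W_l,\qquad\sum_{J:\,J^+\le l}(\Delta_JA)W_{J^+}^{-1}(\Delta_JA)\preceq\alpha^2W_l.\tag{7}$$

*(c) $\sum_{k,h}\omega_{k,h}u_{R,k-1}(z_{k,h})^2\le8F\gamma_R$, and likewise for $P$. At most $8F\Gamma/\rho$ episodes are cut, and there are at most $17\kappa^8\Gamma$ insertions.*

The proof is in the Appendix. To control estimation errors jointly over time, define two norms on sequences $e=(e_0,\dots,e_\tau)$ in $\mathcal H$:
$$\|e\|_+^2=\|e_\tau\|_{W_\tau}^2+\sum_J\|\Delta_Je\|_{W_{J^-}}^2,\qquad\|e\|_-^2=\|e_0\|_{W_0^{-1}}^2+\sum_J\|\Delta_Je\|_{W_{J^+}^{-1}}^2.$$
Sequences of operators act termwise, so $(Ae)_l=A_le_l$.

**Lemma 2.** *On the event of Lemma 1, every sequence $e$ satisfies*
$$\|E^ge\|_-\le2\kappa^{-3/2}\|e\|_+,\qquad\|We\|_-\le2\kappa\|e\|_+,\qquad\|Qe\|_+\le4\kappa\|e\|_-.$$

*Proof.* Let $W$ be any nondecreasing sequence of positive invertible operators, and let self-adjoint $A_l$ satisfy (7) for all $l$. We claim that
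$$\|Ae\|_-\le2\alpha\sqrt\kappa\,\|e\|_+.\tag{8}$$

First, $\|A_0e_0\|_{W_0^{-1}}\le\alpha\|e_0\|_{W_0}\le\sqrt2\alpha\|e\|_+$, because $(0,\tau]\in\mathcal J$. Next,
$$\Delta_J(Ae)=A_{J^-}\Delta_Je+(\Delta_JA)e_{J^+}.$$
The first summand has $W_{J^+}^{-1}$-norm at most $\alpha\|\Delta_Je\|_{W_{J^-}}$. For the second, write $e_{J^+}=e_\tau-\sum_K\Delta_Ke$, where $K$ runs over the decomposition of $(J^+,\tau]$. There are at most $\kappa$ terms, and each $K^-\ge J^+$. Cauchy–Schwarz and (7) give
$$\sum_J\|(\Delta_JA)e_{J^+}\|_{W_{J^+}^{-1}}^2\le\kappa\sum_J\|(\Delta_JA)e_\tau\|_{W_{J^+}^{-1}}^2+\kappa\sum_{K\in\mathcal J}\ \sum_{J:\,J^+\le K^-}\|(\Delta_JA)\Delta_Ke\|_{W_{J^+}^{-1}}^2\le\kappa\alpha^2\|e\|_+^2.$$
Since $\sqrt2+1+\sqrt\kappa\le2\sqrt\kappa$, this proves (8), and with it the first assertion.

Now suppose that $A$ is nondecreasing and $0\preceq A_l\preceq W_l$. Then $(\Delta_JA)W_{J^+}^{-1}(\Delta_JA)\preceq\Delta_JA$. These increments telescope over the intervals of each length, so (7) holds with $\alpha=\sqrt\kappa$. Taking $A=W$ gives the second assertion.

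Finally, reversing time and replacing $W_l$ by $W_{\tau-l}^{-1}$ exchanges the two norms. Hence $\|Ae\|_+\le2\kappa\|e\|_-$ whenever $A$ is nonincreasing and $0\preceq A_l\preceq W_l^{-1}$. Both $W_l^{-1}$ and $I-\Pi_l$ have these properties, and $Q_l$ is their difference. ∎

Let $\xi_l^g=\sum_{k\le l:\,g_k=g}\sum_h\omega_{k,h}\Phi(z_{k,h})\epsilon_{k,h}$, and define
$$\zeta_l^j=\sum_{t=1}^\kappa(Q_lE_l^{j,\kappa})\cdots(Q_lE_l^{j,t+1})\,Q_l\xi_l^{j,t}.\tag{9}$$

**Lemma 3.** *On the event of Lemma 1, for all $j\ge1$ and all $l$,*
$$\|\vartheta_l^j-\theta-\zeta_l^j\|_{W_l}\le2,\qquad\|W\zeta^j\|_-\le16\kappa^{5/2}\|\epsilon\|_2.$$
*The second inequality holds for every real array $\epsilon$ substituted into (9), with the points, weights, labels and dictionary held fixed.*

*Proof.* We have $S_l^g=G_l^g\theta+\xi_l^g$ and $Q_l(W_l-I)=I-W_l^{-1}$. So (3) becomes
$$\vartheta_l^{j,t}-\theta=-W_l^{-1}\theta+Q_l\xi_l^{j,t}+Q_lE_l^{j,t}(\vartheta_l^{j,t-1}-\theta).$$
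By (7), $Q_lE_l^g$ contracts the $W_l$-norm by the factor $\kappa^{-2}$. Also $\|W_l^{-1}\theta\|_{W_l}\le\sqrt2$, and Lemma 1(a) gives $\|\theta\|_{W_\tau}^2\le12mT^2$. When the recursion is unrolled, the terms other than (9) have total $W_l$-norm at most
$$\sqrt2/(1-\kappa^{-2})+\kappa^{-2\kappa}\sqrt{12m}\,T\le2.$$

Next, $I+G_l^g=W_l-E_l^g\preceq2W_l$. Since $\omega_{k,h}^2\le\omega_{k,h}$, Cauchy–Schwarz gives
$$\|\Delta_J\xi^g\|_{W_{J^+}^{-1}}^2\le2\sum_{k\in J}\sum_h\|\epsilon_{k,h}\|^2.$$
Thus $\|\xi^g\|_-\le\sqrt\kappa\|\epsilon\|_2$. By Lemma 2, $QE^g$ has norm at most $8\kappa^{-1/2}\le\frac12$ with respect to $\|\cdot\|_+$. Therefore $\|\zeta^j\|_+\le8\kappa^{3/2}\|\epsilon\|_2$. Applying Lemma 2 to $W\zeta^j$ completes the proof. ∎

**Lemma 4.** *Suppose each policy depends only on the initial state, the past pairs $(\hat\theta_k,W_k)$ and the past episodes with label $0$. With probability at least $1-\delta/5$, the event of Lemma 1 holds and*
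$$|\langle\phi(x),\hat\theta_l-\theta\rangle|\le\beta u_l(x)\qquad\text{for all }l\le\tau,\ x\in\mathcal X_0.$$
*On this event, $M_\star$ is always plausible.*

*Proof.* A *list* $\Lambda$ is a finite sequence of triples $(l,x,\varsigma)$ with $1\le l\le\tau$, $x\in\mathcal X_0$ and $\varsigma=\pm1$. Define
$$\Psi(\Lambda)=\sum_{(l,x,\varsigma)\in\Lambda}\varsigma\psi_l(x),\qquad\Lambda[e]=\sum_{(l,x,\varsigma)\in\Lambda}\varsigma\frac{\langle\phi(x),e_l\rangle}{u_l(x)}.$$
Suppose $e_0=0$. Pairing $\Psi(\Lambda)$ with the vector $(W_{J^+}^{-1/2}\Delta_J(We))_J$ and telescoping over $\mathcal J(l)$ gives
$$|\Lambda[\Pi e]|\le\sqrt\kappa\,\|We\|_-\|\Psi(\Lambda)\|.\tag{10}$$
Let $\Lambda_j$ be the list of all corrections made by tracker $j$, and let $n_j$ be its length. Take $\Lambda_{\kappa+1}$ to be empty.

*Step 1: a deviation bound for all lists.* Generate each reward and next state from the current state-action pair and an independent uniform seed, one for each $(l,h)$.

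Fix $j$ and three lists $\Lambda,\Lambda',\Lambda''$. Define a *forced run* on the same seeds, labels and dictionary sampling variables. In this run, trackers $j$ and $j+1$ skip their tests. When called after episode $l$, they apply the entries of $\Lambda'$ and $\Lambda''$, respectively, that have index $l$. If $j=\kappa$, the list $\Lambda''$ is ignored.

In the actual algorithm, the data of group $j$ affect policies only through these two trackers. Condition on the labels, the sampling variables and all seeds outside group $j$. In the forced run, this determines every policy and every $W_l$ and $Q_l$.

By (9), $\Lambda[\zeta^j]=\sum_{k,h}\langle c_{k,h},\epsilon_{k,h}\rangle$, summed over group $j$. For an episode $k$ with label $(j,t)$,
$$c_{k,h}=\omega_{k,h}\Phi(z_{k,h})^*\sum_{(l,x,\varsigma)\in\Lambda,\ l\ge k}\varsigma\,Q_l(E_l^{j,t+1}Q_l)\cdots(E_l^{j,\kappa}Q_l)\frac{\phi(x)}{u_l(x)}.$$
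Reveal the episodes with label $(j,\kappa)$ first, then those with label $(j,\kappa-1)$, and so on. Reveal each episode period by period. In this order, $c_{k,h}$ and $z_{k,h}$ are known before the seed of $(k,h)$ is revealed.

By (2), $\exp(\eta\Lambda[\zeta^j]-\eta^2\|c\|_2^2/\chi)$ therefore has mean at most one for each fixed $\eta$. Take $\eta=\chi\kappa^{-3}$ and put $\bar n=1+|\Lambda|+|\Lambda'|+|\Lambda''|$. Outside an event of probability $e^{-\chi\kappa\bar n}$, the forced run satisfies
$$\Lambda[\zeta^j]\le\kappa^{-3}\|c\|_2^2+\kappa^4\bar n.\tag{11}$$
There are at most $2\tau(m+1)N\le\frac12e^{\chi\kappa}$ possible triples. Hence (11) holds for all $j$ and all choices of the three lists, outside an event of probability $8\kappa e^{-\kappa}\le\delta/10$.

By induction on episodes, the forced run with $\Lambda'=\Lambda_j$ and $\Lambda''=\Lambda_{j+1}$ is the actual run. On the event of Lemma 1, apply (10) and Lemma 3 with the array $c$ in place of $\epsilon$. Since $\Pi\zeta^j=\zeta^j$, this gives $\|c\|_2\le16\kappa^3\|\Psi(\Lambda)\|$. Adding the first bound of Lemma 3, we obtain, for every $j\ge1$ and every list,
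$$\Lambda[\vartheta^j-\theta]\le\kappa^4\big(1+\|\Psi(\Lambda)\|^2+2|\Lambda|+n_j+n_{j+1}\big).\tag{12}$$

*Step 2: the numbers of corrections decay geometrically.* Write $\Psi_j=\Psi(\Lambda_j)$. Before each correction, $v^j$ is $24\kappa^4$ times the sum of the earlier signed features. Sum (4) over $\Lambda_j$, expand $\|\Psi_j\|^2$ and use $\|\psi_l(x)\|\le1$. This yields
$$\Lambda_j[\vartheta^j-\vartheta^{j-1}]\ge12\kappa^4\big(n_j+\|\Psi_j\|^2\big).\tag{13}$$
For $j\ge2$, apply (12) to group $j$ with the list $\Lambda_j$, and to group $j-1$ with the signs of $\Lambda_j$ reversed. Comparing with (13),
$$12n_j\le2+6n_j+n_{j-1}+n_{j+1}.$$
Thus $4n_j\le n_{j-1}+n_{j+1}$ when $n_j\ge1$, and this is trivial when $n_j=0$. Backward induction from $n_{\kappa+1}=0$ gives $n_j\le n_{j-1}/3$ for all $j\ge2$.

*Step 3: the last tracker makes no corrections.* Let $e_l=\theta\mathbf 1\{l\ge1\}$, so that $\|e\|_+^2\le\kappa mT^2$. We have $\|(I-\Pi_l)\theta\|_{W_l}\le2$. Together with (10) and Lemma 2, this gives
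$$\Lambda_1[\theta]\le2n_1+2\kappa^2\sqrt m\,T\|\Psi_1\|\le2n_1+\kappa^4\|\Psi_1\|^2+mT^2.$$
Add (12) for $j=1$, compare with (13), and use $n_2\le n_1$. We get $7\kappa^4n_1\le\kappa^4+mT^2$, so $n_1\le mT^2$. Hence $n_\kappa\le3^{1-\kappa}mT^2<1$.

*Step 4: conclusion.* Apply (12) with $j=\kappa$ to lists of length one. This gives $|\langle\phi(x),\vartheta_l^\kappa-\theta\rangle|\le4\kappa^4u_l(x)$.

After the trackers have been called, no pair satisfies (4). Summing over the trackers gives $|\langle\phi(x),\hat\theta_l-\vartheta_l^\kappa\rangle|\le24\kappa^5u_l(x)$. This proves the claimed bound at insertion times. It also holds at $l=0$, and neither side changes between insertions.

Finally, rounding $z$ to $[z]$ changes $\overline R_\star$ by at most $B_R/T\le b_RT^{-1/2}$, and likewise for $\overline P_\star$. Since $|\overline R_\star|\le B_R$, the MDP $M_\star$ is plausible. ∎

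**Theorem 1 (Frequentist regret bound for Holdout-UCRL).** *Under the assumptions of Section IV, let $\delta\in(0,1)$ and $\lambda_R,\lambda_P\ge1/T$. With probability at least $1-\delta$,*
$$\mathcal R(T)\le C\kappa^6\Big[\big(\sqrt{\lambda_R}B_R+\sigma_R\sqrt\chi\big)\sqrt{\gamma_RT}+L\big(\sqrt{\lambda_P}B_P+\sigma_P\sqrt\chi\big)\sqrt{\gamma_PT}\Big]+C\kappa^{10}B_RH\Gamma,$$
*where $C$ is an absolute constant, $\kappa=O(\ln(4mT/\delta))$ and $\chi=1+\ln N$. On the same event, the dictionary size and the number of model updates are at most $17\kappa^8\Gamma$.*

*Proof.* Put $w_l=w_{R,l}+Lw_{P,l}$. Let $h_l$ be the first period of episode $l$ with weight below one, or $H+1$ if there is none. Define
$$Y_l=2\sum_{h<h_l}w_{l-1}(z_{l,h})+2HB_R\mathbf 1\{h_l\le H\},$$
and let $\bar Y_l$ be its mean given the history before episode $l$.

Suppose $M_\star$ is plausible after episode $l-1$. Let $d_h=V^{M_l}_{\pi_l,h}-V^{M_\star}_{\pi_l,h}$. By optimism, the regret of episode $l$ is at most $d_1(s_{l,1})$. For $z=(s,\pi_l(s,h))$, the Bellman equations and (1) give
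$$d_h(s)\le2w_{l-1}(z)+\mathbb E_{s'\sim P_\star(z)}d_{h+1}(s'),\qquad d_h(s)\le2HB_R.\tag{14}$$
The event $\{h_l=h\}$ is determined by $z_{l,1},\dots,z_{l,h}$. Use the first inequality before $h_l$ and the second at $h_l$. This gives $d_1(s_{l,1})\le\bar Y_l$. Thus $\mathcal R(T)\le\sum_l\bar Y_l$ on the event of Lemma 4.

Since $W_l\succeq I$, the rounding condition gives
$$w_{R,l}(z)\le\beta b_R\big(u_{R,l}(z)+2T^{-1/2}\big),\tag{15}$$
and likewise for $P$. All weights before $h_l$ equal one. Cauchy–Schwarz and Lemma 1(c) therefore yield
$$\sum_lY_l\le10\beta\sqrt F\big(b_R\sqrt{\gamma_RT}+Lb_P\sqrt{\gamma_PT}\big)+16HB_RF\Gamma/\rho.$$
The definition of the weights also gives the deterministic bound $Y_l\le6\beta(b_R+Lb_P)\sqrt T+2HB_R$. Divide $Y_l$ by this bound and apply the second inequality in (6) to obtain the regret bound. The last assertion is Lemma 1(c). ∎

**Remark 1.** No cover is needed if $\chi$ is replaced by $\gamma_R$ in $b_R$ and by $\gamma_P$ in $b_P$. In that case take $[z]=z$, omit the trackers, and set $\hat\theta_l=\vartheta_l^1$ at insertions.

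For predictable vectors $v_k$ and conditionally $\sigma$-sub-Gaussian scalars $\epsilon_k$, the self-normalized inequality [24] states that, with probability $1-e^{-\kappa}$, at all times
$$\Big\|\sum\epsilon_kv_k\Big\|_{A^{-1}}^2\le\sigma^2(\ln\det A+2\kappa),\qquad A=I+\sum v_kv_k^*.$$
Applied to the two summands of $\mathcal H$, it gives $\|\xi_l^g\|_{W_l^{-1}}\le3\sqrt\kappa$. By (9) and Lemma 3, $\|\vartheta_l^1-\theta\|_{W_l}\le2+6\sqrt\kappa\le\beta$. The proof of Theorem 1 then applies unchanged.

### B. Interpretation of the Bound

With $\lambda_R=H$ and $\lambda_P=mH$, our information gains are those of [1]. Theorem 1 then replaces the terms $\sigma_R\gamma_R\sqrt T$ and $L\sigma_P\gamma_P\sqrt T$ of that paper by $\sigma_R\sqrt{\chi\gamma_RT}$ and $L\sigma_P\sqrt{\chi\gamma_PT}$. It also replaces $(LD+2B_RH)\sqrt T$, where $D$ is the diameter of $\mathcal S$, by $B_RH\Gamma$.

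Our regularizers need not grow with $H$, however. Taking $\lambda_R=\sigma_R^2/B_R^2$ and $\lambda_P=\sigma_P^2/B_P^2$, when these are at least $1/T$, gives
$$\mathcal R(T)=\tilde O\big(\sigma_R\sqrt{\chi\gamma_RT}+L\sigma_P\sqrt{\chi\gamma_PT}+B_RH\Gamma\big).$$
The horizon can affect the first two terms only through the problem constant $L$.

For example, let $\mathcal Z$ be bounded and $d=m+n$. Let $k_R$ be a Matérn kernel of smoothness $\nu>0$, and let $k_P((z,i),(z',i'))=k_R(z,z')\mathbf 1\{i=i'\}$. Then $\Gamma=\tilde O(T^{d/(2\nu+d)})$ (see [12, Table 1]), so
$$\mathcal R(T)=\tilde O\big(T^{\frac{\nu+d}{2\nu+d}}+HT^{\frac d{2\nu+d}}\big).$$
The exponent of $T$ in [1] is $\frac12+\frac d{2\nu+d}$, which is at least one when $\nu\le d/2$. For noiseless systems with squared exponential kernels, the choice $\lambda_R=\lambda_P=1/T$ gives regret polylogarithmic in $T$.

The following examples show that none of the three terms can be reduced in general by more than logarithmic factors.

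*The reward term.* With a single state and Gaussian reward noise, the problem is a kernel bandit. For every nonconstant continuous kernel on a compact action set, Ma and Scarlett [12] prove that the minimax expected regret is at least
$$c\,\sigma_R\sqrt{\gamma T\big/\big(1+\ln(1+B_R^2T/\sigma_R^2)\big)}.$$
Here $c>0$ depends only on the kernel, and $\gamma$ is the information gain at regularization $\sigma_R^2/B_R^2$.

*The transition term.* Let $H\ge2$ and $\mathcal S=\mathbb R$, with $K$ actions, where $2\le K\le T$. The reward is $L\sigma_P\sin(s/\sigma_P)$. The next state is Gaussian with variance $\sigma_P^2$ and mean $\Delta\mathbf 1\{a=a^\star\}$, where $\Delta=\frac14\sigma_P\sqrt{K/T}$ and $a^\star$ is uniformly random. This family satisfies (1). With a rank-one reward kernel and $k_P=\mathbf 1\{a=a'\}$, we have $\Gamma=\tilde O(K)$ and $\chi=O(\ln T)$.

The average Kullback–Leibler divergence from the model with $\Delta=0$ is $T\Delta^2/(2K\sigma_P^2)=1/32$. By Pinsker's inequality, the expected fraction of periods $h<H$ in which $a^\star$ is played is at most $1/K+1/8\le5/8$. Each other such period loses at least $L\Delta/2$. The expected regret is therefore at least $\frac3{128}L\sigma_P\sqrt{KT}$.

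*The horizon term.* Let $H\ge2$ and $\mathcal S=\{0,1,2\}$, with $K$ actions, where $2\le K\le\tau$. Every episode starts at $0$. A uniformly random action $a^\star$ leads to state $2$, and all others lead to state $1$. These two states are absorbing. The reward is $B_R$ in state $2$ and zero elsewhere.

Each episode tests only one action, so the expected regret is at least $\frac12B_R(H-1)\lfloor K/2\rfloor$. The assumptions hold with zero noise, $L=HB_R$, $B_P=\sqrt6$, $k_R=\mathbf 1\{s=s'=2\}$ and
$$k_P=\tfrac12\big(1+\mathbf 1\{s=s'=2\}+\mathbf 1\{s=s'=0,\,a=a'\}\big).$$
For $\lambda_R=\lambda_P=1/T$ we have $\Gamma=\tilde O(K)$. The first two terms of Theorem 1 are then only $\tilde O(B_RH\sqrt K)$, so the third is needed.

## VII. ANALYSIS UNDER AN UNKNOWN NOISE DISTRIBUTION

As observed in [1], condition (1) essentially amounts to knowing the distribution of the transition noise. We now replace it by the following condition.

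**(U)** The set $\mathcal S$ has diameter $D<\infty$. The noise $\epsilon_P$ has the same unknown law $\mu$ at every $z$. Each $V_h^\star$ is $L$-Lipschitz on $\mathcal S$, with $L$ known.

The law $\mu$ need not have a density. Only Step 1 of Algorithm 1 changes.

Divide the episodes into *epochs*, starting a new epoch after each insertion. Within an epoch, $\hat R$, $\hat P$ and $w=w_R+Lw_P$ are fixed. For $U:\mathbb R^m\to\mathbb R$ and $y\in\mathbb R^m$, define
$$\mathcal TU(y)=\inf_{s\in\mathcal S}\Big\{\min\Big(HB_R,\ \max_a\big[\hat R+w+U\circ\hat P\big](s,a)\Big)+L\|y-s\|_2\Big\}.$$
This function is $L$-Lipschitz. Moreover, $\|\mathcal TU-\mathcal TU'\|_\infty\le\|U-U'\|_{\hat P}$, where $\|\cdot\|_{\hat P}$ is the maximum norm over the at most $N$ values of $\hat P$.

Write $\mu v(y)=\int v(y+e)\,\mu(de)$. For a block $\mathcal B$ of transitions $(z,s')$, let $\mu_{\mathcal B}v(y)$ be the average of $v(y+s'-\hat P(z))$ over the block.

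Let $q$ be the largest integer such that the current epoch already contains $3q$ episodes with label $0$. If $q=0$, run a fixed policy. Otherwise, split the transitions of the first $3q$ such episodes, in time order, into blocks
$$\mathcal B_1,\ \mathcal B_2,\ \mathcal C_H,\ \mathcal C_{H-1},\ \dots,\ \mathcal C_1.$$
The first two blocks have $qH$ transitions each, and the others have $q$ each. Starting from $V_{H+1}^0=\hat V_{H+1}=0$, compute
$$V_h^0=\mathcal T\mu_{\mathcal B_1}V_{h+1}^0,\qquad\hat U_h=\mu_{\mathcal B_2}V_{h+1}^0+\mu_{\mathcal C_h}(\hat V_{h+1}-V_{h+1}^0),\qquad\hat V_h=\mathcal T\hat U_h.$$
In period $h$, play an action that maximizes $\hat R+w+\hat U_h\circ\hat P$ at the current state.

**Theorem 2 (Regret bound with unknown noise).** *Under (U) and the assumptions of Sections IV-B and IV-C, this algorithm satisfies, with probability at least $1-\delta$,*
$$\mathcal R(T)\le\kappa^{O(1)}\Big[\big(b_R+Lb_P+LD\sqrt\chi\big)\sqrt{\Gamma T}+B_RH\Gamma+LD\min\big\{\chi H^2\Gamma,\sqrt{\chi H\Gamma T}\big\}\Big].$$

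*Proof.* Lemma 4 applies to this planner, and we work on its event.

*Step 1: reduction to the planning error.* For an episode with $q\ge1$, put $\eta_h=\|\hat U_h-\mu\hat V_{h+1}\|_{\hat P}$ and $\eta=\sum_h\eta_h$. Define $\tilde V_{H+1}=0$ and $\tilde V_h=\mathcal T\mu\tilde V_{h+1}$. Then $\|\hat V_h-\tilde V_h\|_\infty\le\eta$.

For any $L$-Lipschitz $v$, plausibility of $M_\star$ gives
$$0\le\big[\hat R+w+(\mu v)\circ\hat P\big]-\big[\overline R_\star+(\mu v)\circ\overline P_\star\big]\le2w.$$
Since $V_h^\star$ is $L$-Lipschitz and at most $HB_R$, the left inequality gives $\tilde V_h\ge V_h^\star$ on $\mathcal S$ by backward induction. The right inequality shows that $d_h=\hat V_h-V^{M_\star}_{\pi_l,h}$ satisfies (14), with $\eta_h$ added to the first bound. So the regret of the episode is at most $\bar Y_l+2\eta$. The sum of the $\bar Y_l$ is bounded as in Theorem 1.

*Step 2: accuracy of the residuals.* For each starting time $l_0$, the process
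$$\mathbf 1\{\text{no insertion in }(l_0,l]\}\exp\Big(\sum_{l_0<k\le l:\,g_k=0}p_k\Big)$$
is a supermartingale, because $(1-p)e^p\le1$. By Ville's inequality and a union bound over $l_0$, with high probability the $3q$ episodes used by the planner always satisfy $\sum p_k\le\kappa$.

None of these episodes is cut, since a cut episode with label $0$ causes an insertion. Thus $\sum u_P^2\le\rho\kappa\le1$ over their transitions. By (15), the average of $\|\overline P_\star-\hat P\|_2$ is at most $3\beta b_P/\sqrt{qH}$ on each of $\mathcal B_1$, $\mathcal B_2$ and $\bigcup_h\mathcal C_h$.

*Step 3: sampling error.* Condition on the labels and fix $l_0$ and $q$. Define the planner's functions from the estimates at time $l_0$ and the next $3q$ episodes with label $0$, whether or not an insertion occurs among them. Each function $v$ averaged over a block $\mathcal B$ is determined before that block begins. The true noises in the block are independent draws from $\mu$.

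If $v$ is $L'$-Lipschitz, then $v(y+\cdot)$ has oscillation at most $\min\{L'D,2\|v\|_\infty\}$ on the support of $\mu$. Apply Hoeffding's inequality, with a union bound over $l_0$, $q$, $h$ and the values of $\hat P$. With high probability, all the averages satisfy
$$\|\mu_{\mathcal B}v-\mu v\|_{\hat P}\le\min\{L'D,2\|v\|_\infty\}\sqrt{\frac{\chi\kappa}{|\mathcal B|}}+\frac{L'}{|\mathcal B|}\sum_{\mathcal B}\|\overline P_\star(z)-\hat P(z)\|_2.$$

Put $\alpha=L(D\sqrt{\chi\kappa}+3\beta b_P)/\sqrt{qH}$. The errors on $\mathcal B_1$ and $\mathcal B_2$ are at most $\alpha$, so $\|V_h^0-\tilde V_h\|_\infty\le H\alpha$. Hence $\hat V_{h+1}-V_{h+1}^0$ is $2L$-Lipschitz and bounded by $\eta+H\alpha$. Summing the errors over $h$,
$$\eta\le3H\alpha+2H\sqrt{\chi\kappa/q}\,\min\{LD,\ \eta+H\alpha\}.$$
For $q\ge16\chi\kappa H^2$, this gives $\eta\le7H\alpha$. For smaller $q$, it gives $\eta\le3H\alpha+2HLD\sqrt{\chi\kappa/q}$.

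*Step 4: summation.* With high probability, every $F\kappa$ consecutive episodes contain a label $0$. Each value of $q$ is then used at most $3F\kappa$ times in an epoch. In an epoch with $\tau'$ episodes, the planning errors therefore sum to at most
$$\kappa^{O(1)}\Big[L(D\sqrt\chi+b_P)\sqrt{H\tau'}+LD\min\{\chi H^2,\,H\sqrt{\chi\tau'}\}\Big].$$
The episodes with $q=0$ add at most $6F\kappa HB_R$ per epoch. There are at most $1+17\kappa^8\Gamma$ epochs, and Cauchy–Schwarz completes the proof. ∎

## VIII. CONCLUSIONS

Kernelized MDPs can be learned at the kernel bandit rate, with an additive cost for the horizon and a dictionary whose size is nearly linear in the information gain. Under (U), the same leading rate holds without knowledge of the noise distribution.

These guarantees concern a new estimator, and we do not claim them for the original Kernel-UCRL. They are also statistical guarantees: optimistic planning can be intractable, as in [1], and the trackers search a cover that can be exponential in the dimension. We have not optimized the logarithmic factors, and we do not know whether the $H^2\Gamma$ term in Theorem 2 is necessary.

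## APPENDIX

### A. A Matrix Martingale Inequality

**Lemma 5.** *Let $Z_l$ be symmetric $d\times d$ martingale differences for a filtration $(\mathcal G_l)$. Let $W_l\succ0$ be adapted and nondecreasing, and suppose $\|W_{l-1}^{-1/2}Z_lW_{l-1}^{-1/2}\|\le\sqrt\rho$. With probability at least $1-d(\tau+1)^2e^{-\kappa}$, for all $l\le\tau$,*
$$\sum_{k\le l}Z_k\preceq\rho^{-1/2}\sum_{k\le l}\mathbb E[Z_kW_{k-1}^{-1}Z_k\mid\mathcal G_{k-1}]+\kappa\sqrt\rho\,W_l.$$

*Proof.* Define
$$A_l=\sum_{k\le l}\big(\rho^{-1/2}Z_k-\rho^{-1}\mathbb E[Z_kW_{k-1}^{-1}Z_k\mid\mathcal G_{k-1}]\big),\qquad\Theta_l=\operatorname{tr}\exp(W_l^{-1/2}A_lW_l^{-1/2}).$$
For a fixed symmetric $A$ and a random symmetric $Z$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^Z)$ [25, Corollary 3.3]. If $\mathbb EZ=0$ and $\|Z\|\le1$, then $\ln\mathbb Ee^Z\preceq\mathbb EZ^2$. Therefore
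$$\mathbb E\big[\operatorname{tr}\exp(W_{l-1}^{-1/2}A_lW_{l-1}^{-1/2})\mid\mathcal G_{l-1}\big]\le\Theta_{l-1}.$$

Now apply the Courant–Fischer theorem to the quotient $\langle v,A_lv\rangle/\langle v,Wv\rangle$. When $W$ increases from $W_{l-1}$ to $W_l$, each ordered eigenvalue $\lambda$ is replaced by a number at most $\max(\lambda,0)$. The trace exponential thus grows by at most $d$. Hence $\mathbb E\Theta_l\le d(l+1)$. By Markov's inequality and a union bound, $A_l\preceq\kappa W_l$ for all $l$ with the stated probability. ∎

### B. Proof of Lemma 1

Let $\mathcal G_{l-1}$ contain everything up to and including the trajectory of episode $l$, but not its label or sampling variable. Apply Gram–Schmidt to the features in the order they are observed. This gives adapted coordinates in dimension $(m+1)T$. On the orthogonal complement, $W_l=I$ and $X_l=0$, so it suffices to work in these coordinates.

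The increment $N_l=W_l-W_{l-1}$ satisfies
$$\mathbb E[N_l\mid\mathcal G_{l-1}]=X_l/F,\qquad0\preceq N_l\preceq\rho W_{l-1}.$$
Also $0\preceq X_l\preceq\rho W_{l-1}$.

*(a)* Apply Lemma 5 to $\pm(N_l-X_l/F)$. The conditional variation of each term is at most $\rho X_l/F$. Hence
$$\pm(W_l-I-\Sigma_l)\preceq\sqrt\rho\,(\Sigma_l+\kappa W_l)\preceq\tfrac13(I+\Sigma_l+W_l),$$
which implies (a).

*(b)* The increments $Z_l=N_l-\mathbf 1\{g_l=g\}X_l$ of $E^g$ are martingale differences. At most one of the two terms is nonzero, so $\mathbb E[Z_lW_{l-1}^{-1}Z_l\mid\mathcal G_{l-1}]\preceq2\rho X_l/F$.

Fix a dyadic length. Form block matrices indexed by a symbol $*$ and the intervals $J$ of that length. Let $\tilde Z_l$ have $Z_l$ in blocks $(*,J)$ and $(J,*)$, where $J\ni l$, and zeros elsewhere. Let $\tilde W_l$ be block diagonal, with $W_l$ in block $*$ and $W_{\min(l,J^+)}$ in block $J$.

Then $\tilde Z_l\tilde W_{l-1}^{-1}\tilde Z_l$ is block diagonal, with $Z_lW_{l-1}^{-1}Z_l$ in block $*$ and in the block $J\ni l$. By (a), the conditional variations up to time $l$ sum to at most $4\rho\tilde W_l$. Lemma 5 gives
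$$\sum_{k\le l}\tilde Z_k\preceq(4+\kappa)\sqrt\rho\,\tilde W_l.$$
After normalization by $\tilde W_l$, the left side has the form $\begin{pmatrix}0&B^{\mathsf T}\\B&0\end{pmatrix}$, whose largest eigenvalue is $\|B\|$. Keeping only the blocks with $J^+\le l$, we obtain, for this length,
$$\sum_{J:\,J^+\le l}(\Delta_JE^g)W_{J^+}^{-1}(\Delta_JE^g)\preceq(4+\kappa)^2\rho\,W_l.$$

Summing over the lengths proves the second inequality in (7), with the smaller constant $\kappa^{-5}$ in place of $\alpha^2$. The first inequality follows by Cauchy–Schwarz, since $E_l^g=\sum_{J\in\mathcal J(l)}\Delta_JE^g$.

*(c)* All the operators preserve the two summands of $\mathcal H$. Restrict them to the reward summand and put $x_l=\operatorname{tr}((I+\Sigma_{l-1})^{-1}X_l)/F$. By (a), $x_l\le2\rho\le1$, and
$$\sum_{l,h}\omega_{l,h}u_{R,l-1}(z_{l,h})^2\le2F\sum_lx_l\le4F\sum_l\ln(1+x_l)\le4F\ln\det(I+\Sigma_\tau)\le8F\gamma_R.$$
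The transition summand is treated in the same way. Thus $\sum_lp_l\le8F\Gamma/\rho$, which bounds the number of cut episodes. An insertion has conditional probability $p_l/F$, so (6) bounds the number of insertions by $16\Gamma/\rho+\kappa\le17\kappa^8\Gamma$.

We used Lemma 5 at most $2+\kappa^3$ times, in dimension at most $(\tau+1)(m+1)T$. By the choice of $\kappa$, the total failure probability is below $\delta/10$. ∎
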